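# FROM SEPARATION TO MINIMAX RISK FOR DISCRETE LATENT VARIABLES SEEN THROUGH UNCERTAIN CHANNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An average of a hidden discrete variable is estimated from $n$ observations, made through a channel known only to lie in a finite list. How far apart must the candidates be for this uncertainty to be harmless, and what does it cost when they are closer? A recent paper leaves a band of separations in which even the rate is unknown. We close the band for fixed alphabets, observed probabilities bounded away from zero, and uniformly conditioned channels. For lists of fixed length we find the order of the minimax mean squared error at every separation. If the closest observed laws disagree on the target by a fixed amount, the transition occurs at $nC^*=\log n-\frac12\log\log n+O(1)$, where $C^*$ is the least Chernoff information between candidates. When the candidates approach one full-rank channel along fixed transverse directions, with $nC^*$ diverging at most logarithmically, we find the exact constant, including inside the $O(1)$ window. It is the worst-case top eigenvalue of a matrix with efficiency bounds on the diagonal and two-point risks off it. In the same range of $nC^*$, the factor of list length in the selection error can be replaced by a kissing number, which is optimal for six alphabet sizes.

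## 1 INTRODUCTION

A survey passes each answer through a randomizing device, and the analyst knows only that the device is one of $M$ models. The same response frequencies can mean very different things under different models. If the models leave slightly different traces in the data, the analyst can usually tell which was used. But a mistake may cost a constant, while ordinary sampling error costs only order $1/n$. Very rare mistakes can therefore dominate the risk.

Anonymous (2026), henceforth *the source paper*, studies this problem on an alphabet of size $K$. Adaptation is called *free* if the minimax risk is asymptotically that of an analyst who is told the channel. Corollary 10 there shows that adaptation is free when the $\ell_1$ separation $\gamma$ satisfies $n\gamma^2-8K^2\log n\to\infty$, or when $nC^*-\log n\to\infty$. Given nearby laws with different targets, it is not free when $n\gamma^2$ is below a small multiple of $\log n$. The rate between these bounds and the matching risk constants are stated as open.

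We ask three questions.

1. **Where is the transition?** What is the rate inside the band?
2. **What is the exact cost?** How do sampling error and confusion between channels combine when they are of equal size?
3. **Does a longer list hurt?** Is the union bound over competing candidates necessary?

**Contributions.** All results assume fixed alphabets and the regularity conditions of Section 2.

1. *The rate at every separation* (Section 3). For fixed $M$, the risk is of order $1/n+T_n$, where $T_n$ is an explicit two-point quantity. This locates the transition to within $O(1)$ in $nC^*$ when the closest laws have a fixed target gap. For two candidates with $nC^*\to\infty$ and $nT_n\to\infty$, the risk is $(1+o(1))T_n$.
2. *An eigenvalue formula* (Section 4). For a fixed number of transverse perturbations of a full-rank channel, with $nC^*\to\infty$ and $nC^*=O(\log n)$, we determine the risk up to a factor $1+o(1)$. An example shows that the $O(1)$ window cannot be removed from the general threshold.
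3. *A bound independent of list length* (Section 5). In the same range of $nC^*$, the selection prefactor $M-1$ improves to $(\kappa_{K-1}+o(1))/(2\sqrt{\pi nC^*})$, where $\kappa_{K-1}$ is the kissing number of $\mathbb R^{K-1}$. The constant is optimal for $K\in\{2,3,4,5,9,25\}$.

**Table 1: Earlier results and the additions made here.**

| Earlier work | This paper |
|---|---|
| Upper and lower risk bounds with different exponents (source paper) | Matching rates and the threshold (Theorem 1, Corollary 2) |
| Exact error constants for finitely many points in Gaussian noise (Alvarado et al., 2014) | The same constants for polytopes of laws with varying targets (Theorem 1, Proposition 3) |
| A spectral upper bound for testing unions of convex sets (Goldenshluger et al., 2015) | An asymptotic spectral equality for estimation (Theorem 4) |
| Kissing numbers as error coefficients of lattice codes (Conway & Sloane, 1999) | The same coefficient bounds the error for polytopes (Theorem 6) |

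## 2 THE MODEL: A LIST OF CANDIDATE CHANNELS

**Objects.** The hidden variable has law $p$ in the slab $\Delta_\varepsilon:=\{p\in\mathbb R^d:\sum_jp_j=1,\ p_j\ge\varepsilon\}$, where $0<\varepsilon<1/d$. Candidate $m\in\{1,\dots,M\}$, with $M\ge2$, consists of a column-stochastic $K\times d$ matrix $A^{(m)}$ and a target $v^{(m)}\in\mathrm{col}(A^{(m)\top})$.

We observe $n$ independent draws $Y_i$ from $q=A^{(m)}p$, with empirical law $\hat q$. The value $\theta_m(q):=\langle v^{(m)},p\rangle$ is well defined on the polytope $\mathcal Q_m:=A^{(m)}\Delta_\varepsilon$. The list may depend on $n$. Its minimax risk is
$$R_n:=\inf_{\hat\theta}\ \max_m\ \max_{q\in\mathcal Q_m}\ \mathbb E_q\big(\hat\theta-\theta_m(q)\big)^2 .$$

**The known-channel benchmark.** Weights $a\in\mathbb R^K$ are *feasible* for $(A,v)$ if $A^\top a=v$. With $D_q:=\mathrm{diag}(q)$, the efficiency bound at $q=Ap$ is
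$$V_A(v;q):=\min_{A^\top a=v}\mathrm{Var}_q(a_Y)=v^\top(A^\top D_q^{-1}A)^+v-\langle v,p\rangle^2$$
(source paper, equation (2)). Write $V_m(q)$ for this bound under candidate $m$, and $V_{\max}$ for its maximum over $m$ and $q\in\mathcal Q_m$. Adaptation is free if $nR_n/V_{\max}\to1$.

**Regularity.** We fix $K,d,\varepsilon$ and positive constants $\beta,\sigma,B$. For every candidate we assume that

- $q_y\ge\beta$ for all $y$ and all $q\in\mathcal Q_m$;
- the nonzero singular values of $A^{(m)}$ are at least $\sigma$;
- $\|v^{(m)}\|_\infty\le B$.

We also assume that $V_{\max}$ is bounded away from zero. These conditions play the role of the common-support and uniformity assumptions in the source paper's Corollary 10. Rank-deficient channels are allowed.

**Separation.** Let $C(q,q'):=\max_{0\le s\le1}[-\log\sum_yq_y^s(q'_y)^{1-s}]$, and let $C^*$ be its minimum over laws from different candidates. We also use
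$$x(q,q'):=-n\log\sum_y\sqrt{q_yq'_y},\qquad \psi(x):=\frac{\sqrt\pi}{8}\,\frac{e^{-x}}{\sqrt{1+x}} .$$
Whenever $x(q,q')=O(\log n)$, it equals $nC(q,q')+o(1)$.

**Running example.** Take $d=2$ and the three reports yes, no and skip. Device $m$ skips with probability $\frac12+2m\eta$. Otherwise it says yes with probability $\frac34$ in state 1 and $\frac14$ in state 2. Even-numbered devices encode the attribute of interest the other way round, so the target is $p_1$ for odd $m$ and $p_2$ for even $m$. Here $\gamma=4\eta$ and, for fixed $M$, $C^*=2\eta^2(1+O(\eta))$.

## 3 WHERE IS THE TRANSITION

Define
$$T_n:=\max_{m\ne m'}\ \max_{q\in\mathcal Q_m,\ q'\in\mathcal Q_{m'}}\big(\theta_m(q)-\theta_{m'}(q')\big)^2\,\psi\big(x(q,q')\big).\tag{1}$$

**Theorem 1 (Rate and constants).** *Let $M$ be fixed.*

*(a) **Rate.** With no separation assumption, $R_n\asymp 1/n+T_n$.*

*(b) **Constants.** If $nC^*\to\infty$, then*
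$$(1-o(1))\max\Big\{\frac{V_{\max}}n,\,T_n\Big\}\le R_n\le(1+o(1))\Big(\frac{V_{\max}}n+(M-1)T_n\Big).$$
*In particular, adaptation is then free if $nT_n\to0$, and $R_n=(1+o(1))T_n$ if $M=2$ and $nT_n\to\infty$.*

Part (a) treats overlapping, touching and separated polytopes by one formula. The difficulty is that the pair maximizing (1) need not be the closest pair, because nearby laws may almost agree on the target. The proof (Appendix B) slices the polytopes according to the size of the disagreement and uses a different test in each slice. A random shift of the slices preserves the constant.

**Corollary 2 (Threshold).** *Let $M$ be fixed and put $t_n:=nC^*-\log n+\frac12\log\log n$. If $t_n\to\infty$, adaptation is free. If some pair attaining $C^*$ has targets differing by at least a fixed $\Delta_0>0$, then*
$$R_n\asymp\frac1n+\frac{e^{-nC^*}}{\sqrt{1+nC^*}},$$
*and hence $nR_n\to\infty$ when $t_n\to-\infty$.*

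The source paper's Chernoff condition thus has the correct leading term, and it can be relaxed by $\frac12\log\log n$. The larger improvement is in the lower bound. In the running example, the source paper's impossibility result stops below $n\gamma^2=\log n$. The true transition is at
$$n\gamma^2=8\log n-4\log\log n+O(1).$$

The source paper selects a candidate and returns its *plug-in* $\langle\hat a,\hat q\rangle$. Here $\hat a$ is the minimum-variance feasible weighting at a law within $O(1/n)$ of $\hat q$. No choice of selector attains the constant in Theorem 1.

**Proposition 3 (Price of selecting).** *Let $M=2$, $nC^*\to\infty$ and $nT_n\to\infty$. Suppose a pair maximizing (1) has target gap at least a fixed $\Delta_0>0$. Every estimator that always returns one of the two plug-ins, with or without clipping to $[-B,B]$, has worst-case risk at least $(4/\pi-o(1))R_n$.*

## 4 WHAT IS THE EXACT COST

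### 4.1 The eigenvalue theorem

Fix a channel $A$ of rank $d$ with no zero row. Fix matrices $E^{(m)}$ with zero column sums, and targets $v^{(m)}$, at least one of which is not a multiple of $\mathbf 1$. Suppose the candidates are the channels
$$A^{(m)}=A+\eta_nE^{(m)},\qquad \eta_n>0,\quad n\eta_n^2\to\infty,\quad n\eta_n^2=O(\log n).\tag{2}$$
Since the targets may differ, this includes channels that nearly coincide after a relabeling of the hidden states. With $\|u\|_q^2:=\sum_yu_y^2/q_y$, put
$$\Gamma_{mm'}(p):=\tfrac18\min_{h\in\mathbb R^d}\big\|(E^{(m)}-E^{(m')})p-Ah\big\|_{Ap}^2 .$$
This measures the part of the difference between two channels that a change in $p$ cannot imitate. Call the list *transverse* if $\Gamma_{mm'}>0$ on $\Delta_\varepsilon$ for all $m\ne m'$.

**Theorem 4 (Exact risk).** *For a transverse list (2) of fixed length $M$, define the symmetric matrix $H_n(p)$ by*
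$$H_n(p)_{mm}:=V_A(v^{(m)};Ap),\qquad H_n(p)_{mm'}:=n\,\langle v^{(m)}-v^{(m')},p\rangle^2\,\psi\big(n\eta_n^2\,\Gamma_{mm'}(p)\big)\quad(m\ne m').$$
*Then*
$$nR_n=(1+o(1))\max_{p\in\Delta_\varepsilon}\lambda_{\max}\big(H_n(p)\big).$$

To see why an eigenvalue appears, give candidate $m$ prior mass $\alpha_m$. Sampling error contributes $\alpha_mH_{mm}/n$. Confusing $m$ with $m'$ contributes $2\sqrt{\alpha_m\alpha_{m'}}H_{mm'}/n$. The total is a quadratic form in the unit vector $\sqrt\alpha$. The proof (Appendix C) shows that these costs can be forced simultaneously, and that a third candidate can mask only those pairs whose cost is already negligible.

### 4.2 Inside the window

**Corollary 5 (The running example).** *Fix $M$ and $t\in\mathbb R$, and let $2n\eta^2=\log n-\frac12\log\log n+t$. Put $z_0:=1-2\varepsilon$ and $\tau:=\frac{\sqrt\pi}4e^{-t}\cos\frac\pi{M+1}$. Then*
$$nR_n\to2+z_0^2\,(\tau-\tfrac12)_+ .$$
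*If the target of the even-numbered devices is changed from $p_2$ to $p_1+z_0$, then $nR_n\to2+z_0^2\tau$. The two lists have the same channels, the same $V_{\max}\to2$, and the same limit of $nT_n$.*

For the first list with $M=2$, adaptation is free exactly when $t\ge\log(\sqrt\pi/4)$. For the second it is free for no finite $t$. So the limits of $t_n$, $V_{\max}$ and $nT_n$ do not decide whether adaptation is free inside the window.

## 5 DOES A LONGER LIST HURT

Proposition 8 of the source paper bounds the selection error by $(M-1)e^{-nC^*}$. Let $\kappa_j$ be the kissing number of $\mathbb R^j$, the largest number of unit vectors with mutual distances at least 1.

**Theorem 6 (Long lists).** *Let $x_n\to\infty$ with $x_n=O(\log n)$, and allow $M$ to depend arbitrarily on $n$. Of the regularity conditions, assume only that $K$ is fixed and $q_y\ge\beta$.*

*(a) If $nC^*\ge x_n$, there is a selector with*
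$$\max_m\max_{q\in\mathcal Q_m}P_q(\hat m\ne m)\le(\kappa_{K-1}+o(1))\,\frac{e^{-x_n}}{2\sqrt{\pi x_n}} .$$

*(b) For $K-1\in\{1,2,3,4,8,24\}$ and $\beta<1/K$, there are lists of rank-one channels with $nC^*=x_n+o(1)$ on which every selector has worst-case error at least $(\kappa_{K-1}-o(1))e^{-x_n}/(2\sqrt{\pi x_n})$.*

*Under all the regularity conditions, the two threshold conclusions of Corollary 2, for $t_n\to\infty$ and for $t_n\to-\infty$ with its target gap, hold for lists of any length.*

A polytope can have many close neighbors, but only $\kappa_{K-1}$ of them can be at nearly minimal distance from any one of its points. The selector first discards candidates far from $\hat q$ and then compares the rest in pairs (Appendix D).

## 6 RELATED WORK

Cai & Low (2004) find minimax rates for linear functionals over finite unions of pairwise intersecting convex sets in Gaussian noise. Juditsky & Nemirovski (2018) allow disjoint sets and discrete indirect observations. Their confidence intervals match the optimal length after the sample size is multiplied by a factor greater than two, in much greater generality than ours. Inside the band, however, such a factor changes $e^{-nC^*}$ by a power of $n$, so that guarantee does not determine the rate.

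Testing convex sets through their Hellinger-closest pair goes back to Le Cam and Birgé. Goldenshluger et al. (2015) develop this method and combine pairwise tests through Perron–Frobenius vectors. Their spectral upper bound is the closest precursor of Theorem 4. Brandão et al. (2020) give the exact testing exponent for fixed convex sets.

For finitely many points on a line in Gaussian noise, Alvarado et al. (2014) obtain exact high-signal asymptotics of the Bayes squared error and the error probability. The constant in $\psi$, the weights $\sqrt{\alpha_m\alpha_{m'}}$ and the ratio $4/\pi$ are known in that setting. Kissing numbers are the classical error coefficients of lattice codes (Conway & Sloane, 1999), and Theorem 6(b) transfers that construction. Our tilting argument follows Bahadur & Ranga Rao (1960).

## 7 LIMITATIONS AND CONCLUSION

The results are asymptotic and do not cover growing alphabets or vanishing cell probabilities. For arbitrary lists of fixed length we determine the rate. We determine the constant only in the cases given in Theorems 1(b) and 4. The estimators behind those upper bounds come from the minimax theorem, and we make no claim about computing them efficiently.

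Within this scope the open band is closed. When the closest laws have a fixed target gap, channel uncertainty stops mattering at $nC^*=\log n-\frac12\log\log n+O(1)$, however long the list.

## A PRELIMINARY LEMMAS

Each lemma is proved for arbitrary sequences of admissible inputs. Choosing a worst input for each $n$ shows that the error terms are uniform. We write $|\cdot|$ for the Euclidean norm and $r_n:=n^{-2/5}$. An unindexed $\sum$ runs over samples of size $n$. Let $x_*$ be the minimum of $x(q,q')$ over laws from different candidates.

**Local expansions.** If $q,q',q_0$ have entries at least $\beta/2$ and lie within distance $\varrho$ of each other, Taylor expansion gives
$$\frac{x(q,q')}n,\quad C(q,q'),\quad\frac{\mathrm{KL}(q\|q')}4\ =\ \frac18\|q-q'\|_{q_0}^2\,(1+O(\varrho)).\tag{3}$$
For all laws bounded below in this way, $x(q,q')\asymp n|q-q'|^2$. Concavity in $s$ in the definition of $C$ gives $x\le nC\le2x$. Hence $x_*\le nC^*\le2x_*$, and $nC^*=x_*+o(1)$ when $x_*=O(\log n)$.

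**Bayes risk.** Consider a prior whose part $\pi_m$ on candidate $m$ has mass $\alpha_m$. Put $f_m:=\int q^{\otimes n}d\pi_m(q)$ and $f:=\sum_mf_m$. Let $\bar\theta_m$ be the posterior mean of the target given the data and $m$. By the law of total variance, the Bayes risk equals
$$\sum_mW_m+\sum_{m<m'}\sum\frac{f_mf_{m'}}f(\bar\theta_m-\bar\theta_{m'})^2,\qquad W_m:=\int\mathbb E_q(\bar\theta_m-\theta_m(q))^2d\pi_m .\tag{4}$$
The sample space is finite, the parameter space is compact and the loss is convex. So the minimax risk is the supremum of (4) over priors.

We use the function
$$F(f,f'):=\frac{ff'}{f+f'}=\min_w\,[w^2f+(1-w)^2f'],\qquad F(0,0):=0 .$$
It is at most $\min(f,f')$, and it is nondecreasing and 1-Lipschitz in each argument.

**Lemma 7 (Tilting).** *Let $\mu,\nu\ge\beta$ be laws with $x:=x(\mu,\nu)\to\infty$ and $x=O(\log n)$. Put $L:=\sum_i\log(\mu/\nu)(Y_i)$. Let $k\ge0$ have total variation $O(1)$ and satisfy $k(t)=O(e^{-|t|/2})$.*

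*(a) Under the law $\bar q\propto\sqrt{\mu\nu}$,*
$$\mathbb E_{\bar q}\,k(L)=\frac{\int k+o(1)}{4\sqrt{\pi x}}.$$

*(b) If a law $q\ge\beta$ satisfies $\mathbb E_qe^{-L/2}\le e^{-x}$, then*
$$\mathbb E_q\big[e^{-L/2}k(L)\big]\le e^{-x}\,\frac{\int k+o(1)}{4\sqrt{\pi x}} .$$

*Proof.* Put $\ell:=\log(\mu/\nu)$ and $\phi(s):=\log\mathbb E_qe^{-sL}$. Let $\bar q\propto qe^{-\ell/2}$, taking $q=\mu$ for (a). Then
$$\mathbb E_q[e^{-L/2}k(L)]=e^{\phi(1/2)}\,\mathbb E_{\bar q}k(L).$$
Under $\bar q$, the sum $L$ has mean $u=-\phi'(\frac12)$ and variance $w=\phi''(\frac12)$.

The vector $\ell$ takes both signs and $\|\ell\|_\infty\asymp\sqrt{x/n}$. Since $\bar q$ is bounded below, $\mathrm{Var}_{\bar q}\,\ell\asymp\|\ell\|_\infty^2$, and so $w\asymp x$. The Berry–Esseen theorem and integration by parts give
$$\mathbb E_{\bar q}k(L)=\mathbb Ek(N)+O(n^{-1/2}),\qquad N\sim\mathcal N(u,w).$$
On $[0,1]$ we have $\phi'''=O(n\|\ell\|_\infty^3)=o(1)$. Expanding $\phi(0)=0$ around $\frac12$ yields
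$$u/2+w/8=-\phi(\tfrac12)+o(1).$$

(a) Here $\phi(\frac12)=-x$ and $\phi(1)=0$, so also $-u/2+w/8=x+o(1)$. Thus $u=o(1)$ and $w=8x+o(1)$. The density of $N$ is at most $(1+o(1))/(4\sqrt{\pi x})$, with asymptotic equality on compact sets. The envelope on $k$ gives the claim.

(b) Here $u/2+w/8\ge x-o(1)$. Fix $\zeta\in(0,1)$. If $w\ge8(1-\zeta)x$, the density of $N$ is at most $1/(4\sqrt{\pi(1-\zeta)x})$. Otherwise $u\ge\zeta x$ for large $n$, and $\mathbb Ek(N)$ is exponentially small in $x$. Let $\zeta\downarrow0$. □

**Lemma 8 (Two convex sets).** *Let $\mathcal P,\mathcal P'$ be compact convex sets of laws bounded below by $\beta$. Let $(\mu,\nu)$ minimize $x(\cdot,\cdot)$ on $\mathcal P\times\mathcal P'$, with minimum $x$, and define $L$ as above. Then*
$$\mathbb E_qe^{-L/2}\le e^{-x}\quad(q\in\mathcal P),\qquad\mathbb E_{q'}e^{L/2}\le e^{-x}\quad(q'\in\mathcal P').\tag{5}$$
*Let $f,f'$ be mixtures of product laws over the two sets, with masses $\alpha,\alpha'$. For $\lambda$ in a fixed compact subset of $(0,\infty)$ and large $n$,*
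$$\sum F(f,f')\le c_n\,\psi(x)\,(\alpha/\lambda+\lambda\alpha')+n^{-2}(\alpha+\alpha'),$$
*where $c_n=O(1)$ always, and $c_n=1+o(1)$ if $x\to\infty$.*

*Proof.* First-order optimality of $\mu$ gives $\sum_yq_y\sqrt{\nu_y/\mu_y}\le\sum_y\sqrt{\mu_y\nu_y}$ on $\mathcal P$. Taking $n$th powers, and arguing symmetrically for $\nu$, proves (5).

In the variational formula for $F$ take $w=(1+\lambda^2e^L)^{-1}$. Then $w^2=e^{-L/2}k(L)$, where
$$k(t)=\frac{e^{t/2}}{(1+\lambda^2e^t)^2},\qquad\int k=\frac\pi{2\lambda}.$$
If $x\to\infty$ and $x\le3\log n$, Lemma 7(b) gives $\mathbb E_qw^2\le(1+o(1))\psi(x)/\lambda$. Symmetrically, $\mathbb E_{q'}(1-w)^2\le(1+o(1))\lambda\psi(x)$.

In every case both expectations are $O(e^{-x})$, because $k$ is bounded. This is $O(\psi(x))$ for bounded $x$ and $O(n^{-3})$ for $x>3\log n$. Every sequence has a subsequence in one of these three cases. □

**Lemma 9 (Finitely many laws).** *Let $M$ be fixed and let $q_1,\dots,q_M\ge\beta$ be laws. Suppose that all $x_{mm'}:=x(q_m,q_{m'})$, $m\neq m'$, are of the order of their minimum $x_0$, where $x_0\to\infty$ and $x_0=O(\log n)$. For real numbers $\vartheta_m$ put $T_{mm'}:=(\vartheta_m-\vartheta_{m'})^2\psi(x_{mm'})$. Under prior weights $\alpha_m$, the Bayes risk for estimating $\vartheta_m$ is at least*
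$$\sum_{m\ne m'}\sqrt{\alpha_m\alpha_{m'}}\,T_{mm'}-o(\bar T),\qquad\bar T:=\max_{m\neq m'} T_{mm'}.$$

*Proof.* We bound each nonnegative pair term of (4) separately. Consider the pair $(1,2)$ and fix $\zeta>0$.

*Step 1 (negligible pairs).* If $\min(\alpha_1,\alpha_2)<\zeta$, the claimed contribution is at most $2\sqrt\zeta\,\bar T$, and we discard it.

Suppose next that some third index $l$ has $x_{1l}+x_{2l}\le x_{12}+x_0/2$. Then both $x_{1l}$ and $x_{2l}$ are at most $x_{12}-x_0/2$. One of $|\vartheta_1-\vartheta_l|$ and $|\vartheta_2-\vartheta_l|$ is at least $|\vartheta_1-\vartheta_2|/2$. Hence $T_{12}\le4e^{-x_0/2}\bar T$, and we discard this pair too.

*Step 2 (the remaining pairs are not masked).* Let $\bar q\propto\sqrt{q_1q_2}$, so that $\bar q=(q_1+q_2)/2+O(x_0/n)$. For $l\ne1,2$ put $L_l:=\sum_i\log(q_l/\sqrt{q_1q_2})(Y_i)$. By (3) and the parallelogram identity,
$$\mathbb E_{\bar q}L_l=x_{12}-n\,\mathrm{KL}(\bar q\|q_l)=2(x_{12}-x_{1l}-x_{2l})+o(1)\le-x_0+o(1).$$
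The variance of $L_l$ is $O(x_0)$. By Chebyshev's inequality, all $L_l\le-x_0/2$ outside an event of $\bar q$-probability $O(1/x_0)$. Since $\alpha_1,\alpha_2\ge\zeta$, outside that event $f\le(1+o(1))(f_1+f_2)$.

*Step 3 (the constant).* With $L$ the log-likelihood ratio of $q_1$ to $q_2$,
$$F(f_1,f_2)=\sqrt{\alpha_1\alpha_2}\,e^{-x_{12}}\,\bar q^{\otimes n}\,k(L),\qquad k(t):=\frac1{2\cosh\frac12\big(t+\log(\alpha_1/\alpha_2)\big)} .$$
Here $k\le\frac12$ and $\int k=\pi$. The exceptional probability is $o(x_{12}^{-1/2})$, so Lemma 7(a) gives
$$\sum f_1f_2/f\ge(2-o(1))\sqrt{\alpha_1\alpha_2}\,\psi(x_{12}).$$
Sum over pairs and let $\zeta\downarrow0$. □

The last lemma records the classical known-channel bounds with the uniformity we need. Part (b) uses the least favorable direction from the source paper's Theorem 2(b).

**Lemma 10 (One candidate).** *(a) For each nonempty compact convex $\mathcal P\subseteq\mathcal Q_m$ there are feasible weights $a_m=O(1)$ with $\max_{\mathcal P}\mathrm{Var}_q(a_m)=\max_{\mathcal P}V_m(q)$. The functions $V_m$ are uniformly Lipschitz.*

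*(b) Let $\xi$ have a fixed smooth density, with finite Fisher information, supported in the unit ball of $\{\mathbf 1^\top h=0\}$. If $p=p_0+r_n\xi$ and its center $p_0$ lie in the slab, the Bayes risk within candidate $m$ is at least $(V_m(A^{(m)}p_0)-o(1))/n$.*

*Proof.* Drop the index $m$.

(a) The weights $(A^\top)^+v$ show that $V\le dB^2/\sigma^2$. For feasible $a$ we have $\mathrm{Var}_q(a)\ge\beta\max_y(a_y-\theta(q))^2$, so we may restrict to a uniformly bounded set of weights. The variance is convex in $a$ and concave in $q$, and the minimax theorem gives the first claim. Also, $V$ is a minimum of uniformly Lipschitz functions.

(b) Put $G:=A^\top D_{Ap_0}^{-1}A$ and $h:=G^+(v-\langle v,p_0\rangle\mathbf 1)$. From $Gp_0=\mathbf 1$ we get $\mathbf 1^\top h=0$ and $v^\top h=h^\top Gh=V_0$, where $V_0:=V(Ap_0)$. Moreover $h=O(1)$, because $G\succeq A^\top A$ and the two matrices have the same range. The van Trees inequality in direction $h$ (Gill & Levit, 1995) bounds the Bayes risk below by
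$$\frac{(v^\top h)^2}{n\,\mathbb E\|Ah\|_{Ap}^2+O(r_n^{-2})}\ge\frac{V_0^2}{n(V_0+o(1))}\ge\frac{V_0-o(1)}n.\qquad\square$$

## B PROOFS FOR SECTION 3

**Lemma 11 (Spectral upper bound).** *Let $M$ be fixed and let $\mathcal P_m\subseteq\mathcal Q_m$ be nonempty, compact and convex. Define*
$$U_{mm}:=\max_{\mathcal P_m}V_m,\qquad U_{mm'}:=n\max_{\mathcal P_m\times\mathcal P_{m'}}(\theta_m(q)-\theta_{m'}(q'))^2\,\psi(x(q,q')).$$
*The minimax risk $R$ over these sets satisfies $nR=O(1+\lambda_{\max}(U))$. If $x_*\to\infty$, then $nR\le(1+o(1))\lambda_{\max}(U)+o(1)$.*

*Proof.* Assume first that $x_*\to\infty$. Fix $\zeta\in(0,\frac12)$ and any prior. With the weights of Lemma 10(a), $W_m\le\alpha_mU_{mm}/n$. The term of (4) for a pair, say $(1,2)$, is at most
$$J:=\sum F\,(\bar\theta_1-\bar\theta_2)^2,\qquad F:=F(f_1,f_2).$$
Lemma 8 gives $\sum F=O(\psi(x_*)+n^{-2})$.

*Step 1 (linearization).* Put $g(q):=\langle a_1-a_2,q\rangle$, $\hat g:=g(\hat q)$ and $e_i:=\bar\theta_i-\langle a_i,\hat q\rangle$. By Jensen's inequality,
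$$\sum f_ie_i^4\le\int\mathbb E_q\langle a_i,\hat q-q\rangle^4d\pi_i=O(n^{-2}).$$
Since $F\le f_i$, Cauchy–Schwarz gives $\sum Fe_i^2=o(1/n)$. Therefore
$$J\le(1+\zeta)\sum F\hat g^2+o(1/n).$$

*Step 2 (slicing).* Let $u_0:=\sqrt{(1+x_*)/n}$. Samples with $|\hat g|\le2u_0$ contribute at most $4u_0^2\sum F=o(1/n)$.

Draw $\omega$ uniformly from $[0,1]$ and put $u_j:=u_0e^{\zeta(j-1+\omega)}$ for $j\ge1$. The remaining values of $\hat g$ are covered by the disjoint slices $I=\pm[u_j,u_{j+1})$. Enlarge each slice to $I^+:=\pm[e^{-\zeta^2}u_j,\ e^{\zeta^2}u_{j+1}]$.

Let $\alpha_i^I$ and $f_i^I$ be the mass and the mixture of $\pi_i$ restricted to $\{q:g(q)\in I^+\}$. On a logarithmic scale the enlarged slices have length $\zeta+2\zeta^2$ and period $\zeta$. Hence
$$\mathbb E_\omega\sum_I\alpha_i^I\le(1+2\zeta)\,\alpha_i .\tag{6}$$

*Step 3 (leakage between slices).* On $\{\hat g\in I\}$ use
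$$F\le F(f_1^I,f_2^I)+(f_1-f_1^I)+(f_2-f_2^I).$$
If $\hat g\in I$ and $g(q)\notin I^+$, then $|\hat g|\ge u_0$ and $|\hat g-g(q)|\ge(1-e^{-\zeta^2})|\hat g|$. In that case $\hat g^2=O\big((\hat g-g(q))^4/u_0^2\big)$. The slices are disjoint, so the last two terms contribute in total $O(n^{-2}u_0^{-2})=o(1/n)$ to $\sum F\hat g^2$.

*Step 4 (one slice).* The sets $\mathcal P_i\cap\{g\in I^+\}$ are compact and convex. If either is empty, then $F(f_1^I,f_2^I)=0$. Otherwise let $(\mu,\nu)$ be their closest pair, and put $x:=x(\mu,\nu)\ge x_*$. For $\hat g\in I$ we have $|\hat g|\le e^{2\zeta}|g(\mu)|$. Moreover,
$$g(\mu)=\theta_1(\mu)-\theta_2(\nu)+\langle a_2,\nu-\mu\rangle=\theta_1(\mu)-\theta_2(\nu)+O(\sqrt{x/n}).$$
It follows that
$$n\,g(\mu)^2\psi(x)\le(1+\zeta)U_{12}+O(x\psi(x)),$$
and the last term is $o(1)$ uniformly over slices.

*Step 5 (assembling).* Apply Lemma 8 in every slice with the same $\lambda\in[\zeta,1/\zeta]$. Sum over slices and average using (6). This gives
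$$nJ\le(e^{8\zeta}+o(1))\,U_{12}\,(\alpha_1/\lambda+\lambda\alpha_2)+o(1).$$
Choose $\lambda$ as the point of $[\zeta,1/\zeta]$ nearest to $\sqrt{\alpha_1/\alpha_2}$; if either mass is zero, then $J=0$. This choice gives $\alpha_1/\lambda+\lambda\alpha_2\le2\sqrt{\alpha_1\alpha_2}+\zeta$.

Every entry of $U$ is at most $\lambda_{\max}(U)$. So $n$ times the Bayes risk is at most
$$(e^{8\zeta}+o(1))\big(\sqrt\alpha^{\,\top}U\sqrt\alpha+M^2\zeta\,\lambda_{\max}(U)\big)+o(1).$$
Take the supremum over priors, let $n\to\infty$, and then let $\zeta\downarrow0$.

Without the assumption $x_*\to\infty$, keep $\zeta=\frac14$. The function $(1+x)\psi(x)$ is bounded, $nu_0^2\ge1$, and $c_n=O(1)$ in Lemma 8. The same steps therefore hold with each $o(\cdot)$ replaced by $O(\cdot)$. □

*Proof of Theorem 1.* The upper bounds follow from Lemma 11 with $\mathcal P_m=\mathcal Q_m$. Indeed, $\lambda_{\max}(U)$ is at most the largest row sum, which is at most $V_{\max}+(M-1)nT_n$.

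For the lower bounds, move a hidden law attaining $V_{\max}$ a distance $O(r_n)$ toward the center of the slab. Lemma 10 then gives $nR_n\ge V_{\max}-o(1)$.

Next put equal masses on a pair maximizing (1), with separation $x$. Passing to subsequences, there are three cases.

- If $x>3\log n$, then $T_n=O(n^{-3})$ and the preceding bound suffices.
- If $x\to\infty$ and $x\le3\log n$, Lemma 9 gives $R_n\ge(1-o(1))T_n$.
- If $x$ is bounded, Cauchy–Schwarz gives $\sum F(f_1,f_2)\ge(\sum\sqrt{f_1f_2})^2=e^{-2x}/4$. So $R_n$ is at least a constant times $T_n$.

The last case does not occur in (b). □

*Proof of Corollary 2.* Always $T_n\le4B^2\psi(x_*)$. Under the gap assumption, $x\le nC$ gives $T_n\ge\Delta_0^2\,\psi(nC^*)$. If $x_*\le3\log n$, then $\psi(x_*)=(1+o(1))\psi(nC^*)$. Otherwise both are $O(n^{-3})$. Finally,
$$n\,\psi(nC^*)=\frac{\sqrt\pi}8\,e^{-t_n}\sqrt{\frac{\log n}{1+nC^*}} .$$
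This tends to $0$ if $t_n\to\infty$ and to $\infty$ if $t_n\to-\infty$. Apply Theorem 1. □

*Proof of Proposition 3.* Let $(q,q')$ be the maximizing pair, with separation $x$ and target gap $\delta$. Since $nT_n\to\infty$, we have $x=O(\log n)$ and $n\psi(x)\to\infty$.

By Hoeffding's inequality, under either law $\hat q$ is within $n^{-1/3}$ of both $q$ and $q'$, except with probability $o(n^{-2})$. On that event the plug-in weights are feasible and bounded. The two plug-ins therefore equal $\theta_1(q)+o(1)$ and $\theta_2(q')+o(1)$, and a wrong selection costs $(1-o(1))\delta^2$.

By Lemma 7(a), every selector has average error probability at least
$$\frac12\sum\min(q^{\otimes n},q'^{\otimes n})=\frac{e^{-x}}2\,\mathbb E_{\bar q}\,e^{-|L|/2}=(1+o(1))\frac{e^{-x}}{2\sqrt{\pi x}}=\Big(\frac4\pi+o(1)\Big)\psi(x).$$
Multiply by $\delta^2$ and use $R_n=(1+o(1))T_n$. □

## C PROOFS FOR SECTION 4

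*Proof of Theorem 4.* Write $\eta:=\eta_n$, $H:=H_n$ and $\Lambda:=\max_p\lambda_{\max}(H(p))$. The regularity conditions hold for large $n$. Since $A$ has full column rank, $V_m(A^{(m)}p)\to H(p)_{mm}$ uniformly. A nonconstant target has a positive efficiency bound, so $\Lambda$ is bounded away from zero.

*Step 1 (distances).* Let $q=A^{(m)}p$ and $q'=A^{(m')}p'$ with $m\ne m'$. Then
$$q-q'=A(p-p')+\eta(E^{(m)}-E^{(m')})p+\eta E^{(m')}(p-p').$$
Fix a large constant $c_0$. If $|p-p'|\ge c_0\eta$, the first term dominates and $x(q,q')\ge n\eta^2\max\Gamma_{mm'}$. Otherwise the last term is $O(\eta^2)$, and (3) applies with $q_0=Ap$. Using $n\eta^3\to0$ and transversality, in both cases
$$x(q,q')\ge n\eta^2\,\Gamma_{mm'}(p)-o(1),\qquad|p-p'|=O(|q-q'|).$$
In particular $x_*\to\infty$. With $x:=x(q,q')$, the target gap is $\langle v^{(m)}-v^{(m')},p\rangle+O(\sqrt{x/n})$. Since $x\psi(x)\to0$,
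$$n\,(\theta_m(q)-\theta_{m'}(q'))^2\,\psi(x)\le H(p)_{mm'}+o(\Lambda).\tag{7}$$

*Step 2 (stability of $H$).* There is a constant $c>0$ with the following property. For small $s$, every $p\in\Delta_\varepsilon$ is within $s$ of a point $p'\in\Delta_\varepsilon$ such that
$$\mathrm{dist}(p',\partial\Delta_\varepsilon)\ge cs,\qquad|\langle v^{(m)}-v^{(m')},p'\rangle|\ge cs\ \text{ whenever }v^{(m)}\ne v^{(m')}.\tag{8}$$
Here the boundary is relative to the simplex. To see this, note that the part of the slab within $s$ of $p$ contains a ball of radius proportional to $s$. A fixed number of sufficiently thin strips cannot cover the concentric ball of half that radius.

Put $\Psi(p):=n\,\psi(n\eta^2\Gamma_{mm'}(p))$. The function $\Gamma_{mm'}$ is smooth on the slab and $|(\log\psi)'|\le\frac32$. So $\log\Psi$ has Lipschitz constant $O(\log n)$.

If $v^{(m)}\ne v^{(m')}$, apply (8) with $s=1/\log n$. Since $H(p')_{mm'}\le\Lambda$, we get $\Psi(p)=O(\Lambda\log^2n)$ for every $p$. Consequently, moving $p$ by $O(\log^{-2}n)$ changes $\sqrt{H(p)_{mm'}}$ by $O(\sqrt\Lambda/\log n)$. The other off-diagonal entries vanish, and the diagonal entries are fixed continuous functions. Thus
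$$|p-p'|=O(\log^{-2}n)\quad\Longrightarrow\quad\|H(p)-H(p')\|=o(\Lambda).\tag{9}$$

*Step 3 (upper bound).* Take the closed ball of radius $r_n$ around the empirical law of the first $\lceil n^{9/10}\rceil$ observations. By Hoeffding's inequality it contains the true law except with probability $O(e^{-cn^{1/10}})$.

Let $\mathcal P_m$ be the intersection of this ball with $\mathcal Q_m$, and delete the empty sets. On the remaining $n'$ observations use a minimax estimator for the sets $\mathcal P_m$, with values in $[-B,B]$. Return $0$ if all the sets are empty.

Replacing $n$ by $n'$ multiplies each $x$ by $1-O(n^{-1/10})$. This changes $\psi(x)$ by a factor $1+o(1)$ when $x\le3\log n$. Otherwise both values are $O(n^{-2})$.

All hidden laws that any candidate maps into the ball lie within $O(r_n)$ of one point $p\in\Delta_\varepsilon$. By (7) and (9), the matrix $U$ of Lemma 11 is entrywise at most a principal submatrix of $H(p)$ plus $o(\Lambda)$. The largest eigenvalue is monotone on nonnegative matrices. Hence $nR_n\le(1+o(1))\Lambda$.

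*Step 4 (the prior).* By (8) with $s=\log^{-2}n$ and by (9), there is a $p_0$ satisfying (8) with $\lambda_{\max}(H(p_0))=(1-o(1))\Lambda$. Let $\sqrt\alpha$ be a nonnegative unit eigenvector for this eigenvalue.

Let $h_m$ minimize $\|E^{(m)}p_0-Ah\|_{Ap_0}$. The residual is orthogonal to $Ap_0$ in this inner product, so its entries sum to zero. This gives $\mathbf 1^\top h_m=0$. By linearity of projection, $h_m-h_{m'}$ attains the minimum defining $\Gamma_{mm'}(p_0)$.

Draw $m$ from $\alpha$ and, independently, $\xi$ as in Lemma 10(b). Use the hidden law $p_0+r_n\xi-\eta h_m$. It lies in the slab because $r_n+\eta=o(\log^{-2}n)$. The observed law is
$$q_m(\xi)=A(p_0+r_n\xi)+\eta\,(E^{(m)}p_0-Ah_m)+O(\eta r_n).$$
By (3), simultaneously for all pairs and all $\xi$,
$$x(q_m(\xi),q_{m'}(\xi))=n\eta^2\,\Gamma_{mm'}(p_0)+o(1).\tag{10}$$

*Step 5 (lower bound).* Lemma 10(b) gives $nW_m\ge\alpha_m(H(p_0)_{mm}-o(1))$.

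Put $\vartheta_m:=\langle v^{(m)},p_0\rangle$. For every sample, $\bar\theta_m=\vartheta_m+O(r_n)$. Hence (8) gives
$$(\bar\theta_m-\bar\theta_{m'})^2\ge(1-o(1))(\vartheta_m-\vartheta_{m'})^2 .$$
So the second sum in (4) is at least $1-o(1)$ times the Bayes risk for estimating $\vartheta_m$. Revealing $\xi$ can only lower that risk. Given $\xi$, Lemma 9 applies by (10). Adding the two parts of (4),
$$nR_n\ge\sqrt\alpha^{\,\top}H(p_0)\sqrt\alpha-o(\Lambda)=(1-o(1))\Lambda.\qquad\square$$

*Proof of Corollary 5.* The columns of $A$ are $(\frac38,\frac18,\frac12)^\top$ and $(\frac18,\frac38,\frac12)^\top$. Also $E^{(m)}=2mE$, where $E$ has columns $(-\frac34,-\frac14,1)^\top$ and $(-\frac14,-\frac34,1)^\top$.

For every $p$ we have $D_{Ap}^{-1}Ep=(-2,-2,2)^\top$, which is orthogonal to both columns of $A$. Hence $h=0$ is optimal and $\Gamma_{mm'}=2(m-m')^2$.

Put $z:=p_1-p_2\in[-z_0,z_0]$. All the targets have efficiency bound $2-z^2/2$. Entries of $H_n$ with $|m-m'|\ge2$ tend to zero. Adjacent entries tend, uniformly in $z$, to $\frac{\sqrt\pi}8e^{-t}z^2$ for the first list and to $\frac{\sqrt\pi}8e^{-t}z_0^2$ for the second.

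The path on $M$ vertices has largest eigenvalue $2\cos\frac\pi{M+1}$. So $\lambda_{\max}(H_n)$ tends to $2-z^2/2+\tau z^2$ and to $2-z^2/2+\tau z_0^2$, respectively. Maximizing over $z$ gives the two limits.

For both lists $nT_n\to\frac{\sqrt\pi}8e^{-t}z_0^2$. The upper bound is (7), and the lower bound comes from adjacent devices with a common hidden law at $z=z_0$. □

## D PROOF OF THEOREM 6

**Part (a).** Put $x:=\min(x_n,x_*)=x_n+o(1)$ and $\kappa:=\kappa_{K-1}$. There is a $\zeta>0$ such that at most $\kappa$ points of $\mathbb R^{K-1}$ can have norms in $[1-\zeta,1+3\zeta]$ and mutual distances at least $1-\zeta$. Otherwise compactness would give a kissing configuration of size $\kappa+1$.

Use the metric $D(q,q'):=\sqrt{n/(2x)}\,|\sqrt q-\sqrt{q'}|$. Different polytopes are at $D$-distance at least $1-o(1)$.

*Step 1 (the selector).* Keep the candidates with $D(\hat q,\mathcal Q_m)\le\frac12+\zeta$. Compare each two of them by the sign of the log-likelihood ratio of their closest pair. Return a candidate that wins all its comparisons, or an arbitrary candidate if there is none.

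*Step 2 (localization).* Let $(m,q)$ be the truth. By a finite net of directions and Bernstein's inequality,
$$P_q\big(\sqrt n\,\|\hat q-q\|_q>(1+\zeta)\sqrt{2x}\big)=O(e^{-(1+\zeta)x}).$$
Indeed, for a fine enough net the event forces some unit projection to exceed $(1+\zeta/2)\sqrt{2x}$. Each projection is a normalized sum of bounded centered variables with variance at most 1.

Outside this event, $D(\hat q,q)\le\frac12+\zeta$ for large $n$. Then $m$ is kept, and every other kept candidate belongs to the nonrandom set
$$\mathcal N:=\{m'\ne m:\ D(q,\mathcal Q_{m'})\le1+2\zeta\}.$$

*Step 3 (counting).* For each $m'\in\mathcal N$ choose a point $q'\in\mathcal Q_{m'}$ nearest to $q$. Map it to $\sqrt{n/(8x)}\,(q'-q)$ in the $(K-1)$-dimensional space of zero-sum vectors, with norm $\|\cdot\|_q$. On these points and $q$, the map preserves $D$-distances up to a factor $1+o(1)$. Therefore $|\mathcal N|\le\kappa$.

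Apply (5) and Lemma 7(b) with $k(t)=e^{t/2}\mathbf 1\{t\le0\}$, for which $\int k=2$. Candidate $m$ fails to beat a given member of $\mathcal N$ with probability at most $(1+o(1))e^{-x}/(2\sqrt{\pi x})$. A union bound over $\mathcal N$ proves (a).

**Part (b).** In the listed dimensions the kissing numbers are $2,6,12,24,240$ and $196560$, and each is attained by the minimal vectors of a lattice (Conway & Sloane, 1999; Musin, 2008).

Let $u$ be the uniform law. Place such a lattice, scaled to minimum distance 1, in the zero-sum space with norm $\|\cdot\|_u$. For each lattice point $w$ with $\|w\|_u\le\log n$, take the channel whose columns all equal $u+\sqrt{8x_n/n}\,w$. By (3), $nC^*=x_n+o(1)$.

Under the uniform prior, maximum likelihood is the optimal selector. A fraction $1-o(1)$ of the points have all $\kappa$ nearest neighbors in the list. At such a point the selector errs whenever some neighbor has strictly larger likelihood. By Lemma 7(a), each of these $\kappa$ events has probability $(1+o(1))e^{-x_n}/(2\sqrt{\pi x_n})$.

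Consider two neighbors, in directions $w_1\ne w_2$. Since $\|w_1-w_2\|_u\ge1$, we have $\|w_1+w_2\|_u^2\le3$. The sum of the two log-likelihood ratios in favor of the truth has mean $(8+o(1))x_n$ and variance at most $(24+o(1))x_n$. Its summands are $O(\sqrt{x_n/n})$. Bernstein's inequality therefore bounds the probability of both events by $e^{-(4/3-o(1))x_n}$. Bonferroni's inequality gives (b).

**The threshold.** If $t_n\to\infty$, apply (a) with $x_n=\min(nC^*,3\log n)$. Return $\langle a_{\hat m},\hat q\rangle$ clipped to $[-B,B]$, using the weights of Lemma 10(a). The risk is at most
$$V_{\max}/n+O(\psi(x_n))=(1+o(1))V_{\max}/n .$$
If $t_n\to-\infty$ and the gap assumption holds, apply Corollary 2 to the sublist formed by the pair in that assumption and a candidate attaining $V_{\max}$. □
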